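# On the Separability of Parallel Gaussian Interference Channels with Sub-channels of Different Types

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study when independent coding achieves the sum capacity of a two-user parallel Gaussian interference channel with non-zero gains and per-sub-channel power constraints. Choi and Chung settled this when the sub-channels are all strong, or all mixed in the same orientation. We give an explicit necessary and sufficient condition under an assumption on just one sub-channel: it is strong or mixed, and avoids two exceptional families. The other sub-channels are arbitrary and may be weak with unknown capacity. One exceptional family has measure zero. The other consists of certain mixed sub-channels whose weaker cross gain is at most an explicit threshold. We show that neither exception can be removed and that the threshold is exact. In doing so, we obtain the sum capacity of new separable channels, including open sets that combine oppositely oriented mixed sub-channels with noisy-interference ones.

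## I. INTRODUCTION

The sum capacity of the two-user Gaussian interference channel (GIC) is known under strong [1], [2], mixed [3] and noisy [3]–[5] interference. A parallel GIC (PGIC) consists of several GICs, called sub-channels. It is *separable* if coding independently on each sub-channel achieves its sum capacity. Unlike parallel point-to-point channels, PGICs need not be separable [6].

One-sided PGICs were studied in [7]. For two-sided PGICs (TPGICs), Choi and Chung [8] characterized separability when all sub-channels are strong, and when all are mixed with the strong interference at the same receiver. Sankar *et al.* [9] treated the corresponding fading channels. They also found the capacity of channels that are very strong on average, and gave an inner bound for one-sided channels with both weak and strong states. Separability when every sub-channel has noisy interference is due to Shang *et al.* [10]. Vector versions of these regimes appear in [11], [12], and symmetric linear deterministic channels were characterized in [13]. To our knowledge, no necessary and sufficient condition was available for TPGICs that combine sub-channels of arbitrary types.

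This paper gives such a condition. We compare the sum capacity of each sub-channel with three upper bounds: the interference-free bound and the two one-sided bounds.

- Theorem 1 shows that a TPGIC is separable iff one of these bounds is tight on every sub-channel. It requires only that some sub-channel be neither weak, *quiet* nor *balanced*, or that no sub-channel be weak and some sub-channel not be quiet. Quiet sub-channels are mixed with one sufficiently small cross gain, and balanced sub-channels form a null set (Definition 1). Both theorems of [8] follow.
- Theorem 2 gives the sum capacity of open sets of TPGICs made of quiet and noisy sub-channels. They are separable although none of the three bounds is tight. It also shows that the threshold defining "quiet" is exact.
- Theorem 3 shows that balanced sub-channels are a true exception as well. For a symmetric balanced strong sub-channel and a symmetric weak one, separability is lost when the weak interference reaches the noise level, in the limit of large strong and small weak cross gains.

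The idea that a strong sub-channel can carry common information on behalf of a weak one appears in [9], and a related form of interference forwarding appears in [14]. We use it without knowing the capacity of the weak sub-channel. The converse in Theorem 2 rests on an information inequality (Lemma 2) that we derive from Talagrand's transportation inequality [16]. Talagrand's inequality was brought to interference channels by Polyanskiy and Wu [15].

Section II gives the model, Section III contains the bounds and the separability results, and Section IV states what remains open.

## II. CHANNEL MODEL

We use the real TPGIC of [8], with $M$ sub-channels and non-zero coefficients $h_{kl,m}$ from transmitter $k$ to receiver $l$. After rescaling, sub-channel $m$ is

$$Y_{1m}=X_{1m}+S_{2m},\qquad S_{2m}=\sqrt{a_m}\,X_{2m}+Z_{1m},$$

$$Y_{2m}=X_{2m}+S_{1m},\qquad S_{1m}=\sigma_m\sqrt{b_m}\,X_{1m}+Z_{2m}.$$

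Here $a_m=h_{21,m}^2/h_{22,m}^2>0$, $b_m=h_{12,m}^2/h_{11,m}^2>0$ and $\sigma_m=\pm1$. The noises are independent and standard Gaussian. The rescaled input $X_{km}$ has average power at most $P_{km}>0$. We put

$$s_{1m}=1+P_{1m}+a_mP_{2m},\qquad s_{2m}=1+b_mP_{1m}+P_{2m}.$$

The index $m$ is dropped when one sub-channel is under discussion. The *mirror image* of a statement is obtained by exchanging the two users.

Achievability refers to vanishing average error probability. Let $c_m$ be the sum capacity of sub-channel $m$, and let $C_{\rm J}$ be the sum capacity under joint coding. Then $C_{\rm J}\ge\sum_m c_m$, and the TPGIC is separable if equality holds.

A sub-channel is *strong* if $a,b\ge1$, *weak* if $a,b<1$, and *mixed* otherwise. It is *symmetric* if $a=b$ and $P_1=P_2$. A weak sub-channel is *noisy* if

$$\xi_1+\xi_2\le1,\quad\text{where}\quad \xi_1=\sqrt b\,(1+aP_2),\quad \xi_2=\sqrt a\,(1+bP_1).$$

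For a noisy sub-channel we define

$$\eta_m=\max\left\{\frac{bP_1+\xi_1}{bP_1+1-\xi_2},\ \frac{aP_2+\xi_2}{aP_2+1-\xi_1}\right\}\in(0,1]. \tag{1}$$

## III. SUM CAPACITY

Logarithms are natural. In the converse proofs, symbols denote blocks of length $n$, and a superscript set selects sub-channels. By Fano's inequality, it suffices to bound $I(X_1;Y_1)+I(X_2;Y_2)$ for independent inputs with $\mathbb E\|X_{km}\|^2\le nP_{km}$. We may take these inputs to have zero mean.

Let $\Omega=(\Omega_m)$, where each $\Omega_m$ is a linear combination of $X_{1m}$ and $X_{2m}$ plus independent white Gaussian noise. Let $\nu_m$ be its per-letter variance under full-power inputs. Define

$$\bar h(\Omega)=\sum_m\frac n2\log(2\pi e\nu_m),\qquad d(\Omega|U)=\bar h(\Omega)-h(\Omega|U).$$

The *deficit* $d$ is non-negative, obeys the chain rule, and satisfies $d(\Omega|U)=d(\Omega)+I(U;\Omega)$. We begin with two inequalities. The first is a standard consequence of the entropy power inequality (EPI).

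*Lemma 1:* Let $\Omega'_m=\lambda_m\Omega_m+N_m$, where $\lambda_m\ne0$ and the $N_m$ are independent white Gaussian noises of variances $\tau_m\ge0$, independent of $(\Omega,U)$. If $\lambda_m^2\nu_m/(\lambda_m^2\nu_m+\tau_m)\le\eta\le1$ for all $m$, then $d(\Omega'|U)\le\eta\,d(\Omega|U)$.

*Proof:* Deficits are invariant under scaling, so assume $\nu_m=1$, $\lambda_m>0$ and $\lambda_m^2+\tau_m=1$. Let $\ell$ be the total dimension. If every $\lambda_m^2$ equals $\eta$, the conditional EPI and convexity give

$$e^{-2d(\Omega'|U)/\ell}\ge\eta e^{-2d(\Omega|U)/\ell}+1-\eta\ge e^{-2\eta d(\Omega|U)/\ell}.$$

In general, apply this step first. Then apply a step with parameter $\lambda_m^2/\eta$ to one sub-channel at a time. By the chain rule and the displayed inequality, conditioned on the other sub-channels, these further steps do not increase the deficit. ∎

The second inequality says that if $X+W$ is nearly Gaussian, then it is nearly less noisy than a Gaussian observation of $X$, whatever the law of $W$.

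*Lemma 2:* Let $X,W$ take values in $\mathbb R^\ell$, with $W$ independent of $(U,X)$. Suppose that $Y=X+W$ satisfies $\mathbb E\|Y\|^2\le\ell$ and that $\delta=\frac\ell2\log(2\pi e)-h(Y)$ is finite. Let $t>0$. Let $N$ be independent of $(U,X)$, with independent Gaussian coordinates of variance at least $1+t$. Then

$$I(U;X+N)\le I(U;Y)+\delta/t. \tag{2}$$

*Proof:* By data processing, assume that all the variances equal $1+t$. Let $X'$ be an independent copy of $X$ and put $Y'=X'+W$. Then $Y'$ has the law of $Y$ and is independent of $(U,X)$.

Talagrand's inequality [16] states that $W_2^2(\mu,\gamma)\le2D(\mu\|\gamma)$, where $\gamma$ is the standard Gaussian law and $W_2$ is the quadratic Wasserstein distance. The law of $Y'$ has divergence at most $\delta$ from $\gamma$. Hence there is a standard Gaussian $N'$ such that $\mathbb E\|N'-Y'\|^2\le2\delta$ and $(Y',N')$ is independent of $(U,X)$.

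Take a further independent standard Gaussian $N''$, and set

$$\Xi=X+Y',\qquad\Theta=N'-Y'+\sqrt t\,N''.$$

The pair $(U,\Xi+\Theta)$ has the law of $(U,X+N)$, so

$$I(U;X+N)\le I(U;\Xi)+I(U;\Theta|\Xi).$$

Since $\Xi=Y+X'$ and $X'$ is independent of $(U,Y)$, the first term is at most $I(U;Y)$. The second is at most

$$h(\Theta)-h(\sqrt t\,N'')\le\frac\ell2\log\Big(1+\frac{2\delta}{\ell t}\Big)\le\frac\delta t.\qquad ∎$$

### A. Bounds for PGICs

*Notation 1:* Following [8], on each sub-channel we write

$$A=\tfrac12\log(1+P_1),\quad B=\tfrac12\log(1+bP_1),$$

$$C=\tfrac12\log(1+aP_2),\quad D=\tfrac12\log(1+P_2),$$

$$E=\tfrac12\log s_1,\quad F=\tfrac12\log s_2,\quad G=E-C,\quad H=F-B.$$

We also put

$$L_0=A+D,\qquad L_1=G+\max(C,D),\qquad L_2=H+\max(A,B).$$

*1) Upper bounds:* The next lemma is the parallel form of the usual one-sided bounds (compare [7], [9], [19]).

*Lemma 3:* Every TPGIC satisfies $C_{\rm J}\le\sum_mL_{jm}$ for $j=0,1,2$.

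*Proof:* The case $j=0$ follows from the single-user bounds. For $j=1$, let $\Omega_m=\sqrt{\max(a_m,1)}\,X_{2m}+Z_{2m}$. Then

$$I(X_1;Y_1)=h(Y_1)-h(S_2)\le n\sum_mG_m+d(S_2), \tag{3}$$

$$I(X_2;Y_2)\le I(X_2;\Omega)=n\sum_m\max(C_m,D_m)-d(\Omega). \tag{4}$$

Lemma 1 gives $d(S_2)\le d(\Omega)$. The case $j=2$ is the mirror image. ∎

*Lemma 4:* A strong or mixed sub-channel has $c=\min_jL_j$. A weak sub-channel has $c<\min_jL_j$.

*Proof:* The known sum capacities are $\min(A+D,E,F)$ for strong interference [1], [2] and $\min(G+D,F)$ for $a<1\le b$ [3]. With the mirror image, these give the first claim.

Now let $a,b<1$. For this single sub-channel, Lemma 1 gives $d(S_2)\le\theta d(\Omega)$, where $\theta=a(1+P_2)/(1+aP_2)<1$. By (3) and (4), every pair in the capacity region satisfies $R_1+\theta R_2\le G+\theta D$ and $R_2\le D$. Thus $c=L_1=G+D$ would put $(G,D)$ in the capacity region.

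By [15, Theorem 7], if $0<b\le1$ and $R_2=D$, then $R_1\le\frac12\log\big(1+\frac{bP_1}{1+P_2}\big)$. This is less than $G$, so $c<L_1$. Likewise $c<L_2$. Finally, $L_0>L_1$. ∎

*Definition 1:* Let $\mathfrak K_j$ be the class of sub-channels with $c=L_j$. By Lemma 4, these classes contain no weak sub-channel, and

$$\mathfrak K_0=\{a\ge1+P_1,\ b\ge1+P_2\},$$

$$\begin{aligned}\mathfrak K_1={}&\{1\le a\le1+P_1,\ (a-1)P_2\le(b-1)P_1\}\\&\cup\Big\{a<1,\ b\ge\frac{1+P_2}{1+aP_2}\Big\}\cup\Big\{b<1,\ 1\le a\le\frac{1+P_1}{1+bP_1}\Big\}.\end{aligned}$$

The class $\mathfrak K_2$ is the mirror image of $\mathfrak K_1$. A sub-channel is *balanced* if it lies in $\mathfrak K_1\cap\mathfrak K_2$. It is *quiet* if it lies in

$$\mathfrak Q_2=\Big\{1\le b\le\frac{1+P_2}{1+aP_2},\ \ a\,s_2\le1\Big\}\subset\mathfrak K_2$$

or in the mirror image $\mathfrak Q_1\subset\mathfrak K_1$.

*Remark 1:* Balanced sub-channels satisfy $L_1=L_2$ and form a Lebesgue null set. A quiet sub-channel is mixed, and one of its interference-to-noise ratios $aP_2$, $bP_1$ is below one.

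*2) Lower bound:* Consider $n$ uses of sub-channel $m$, a finite time-sharing variable $Q$, and pairs $(U_1,X_1)$, $(U_2,X_2)$ that are independent given $Q$ and satisfy $\mathbb E\|X_k\|^2\le nP_{km}$. For $\{k,l\}=\{1,2\}$, put

$$p_k=\tfrac1nI(X_k;Y_k|U_1,U_2,Q),\qquad q_k=\tfrac1nI(X_k;Y_k|U_l,Q),$$

$$e_k=\tfrac1nI(X_k,U_l;Y_k|U_k,Q),\qquad g_k=\tfrac1nI(X_k,U_l;Y_k|Q).$$

Let $\mathcal V_m$ be the closure, over all $n$ and all such choices, of the set of vectors

$$(v_0,v_1,v_2,v_3)=(q_1+q_2,\ g_1+p_2,\ g_2+p_1,\ e_1+e_2).$$

This set is bounded. It is also convex, since two choices can be repeated to a common length and then time-shared.

*Lemma 5:* If $\mathbf v^{(m)}\in\mathcal V_m$ for every $m$, then $C_{\rm J}\ge\min_j\sum_mv^{(m)}_j$.

*Proof:* By continuity, assume that the vectors come from actual choices of a common length. Use these choices independently across sub-channels, so that all the mutual informations add. Let $p_k,q_k,e_k,g_k,v_j$ now denote the totals.

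The Han–Kobayashi theorem in the form of [17], applied to the $n$-letter extension, achieves all non-negative pairs with

$$R_k\le q_k,\qquad R_1+R_2\le\min(v_1,v_2,v_3),\qquad 2R_k+R_l\le g_k+p_k+e_l.$$

We check the familiar fact that the last constraints do not limit the sum rate. Let $R=\min_jv_j$ and $r_k=\min(q_k,\ g_k+p_k+e_l-R)$. Since $e_l\ge p_l$, we have $r_k\ge0$. Conditional independence gives

$$e_l-p_l=I(U_k;Y_l|U_l,Q)/n\ge I(U_k;Y_l|Q)/n=g_l-q_l.$$

Hence $g_k+p_k+e_l+q_l\ge v_1+v_2\ge2R$. Together with $v_0\ge R$ and $v_1+v_2+v_3\ge3R$, this yields $r_1+r_2\ge R$. Any pair with $0\le R_k\le r_k$ and $R_1+R_2=R$ satisfies all the constraints. ∎

*Lemma 6:* (a) For every sub-channel, $\mathcal V_m$ contains a vector with all entries at least $c$. It also contains

$$\mathbf w=(A+D,\ E,\ F,\ B+C),$$

$$\mathbf w'=(G+D,\ G+D,\ F,\ F),\qquad\mathbf w''=(A+H,\ E,\ A+H,\ E).$$

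(b) If $as_2>1$, then $\mathcal V_m$ contains a vector with $v_2=F$ and $v_3>F$. The mirror image also holds.

*Proof:* (a) With $Q,U_1,U_2$ constant, all four entries equal $\frac1n[I(X_1;Y_1)+I(X_2;Y_2)]$. Take the inputs from codes whose sum rates approach $c$, apply Fano's inequality, and pass to a limit point. The other three vectors come from full-power Gaussian inputs with $(U_1,U_2)$ equal to $(X_1,X_2)$, $(X_1,0)$ and $(0,X_2)$, respectively.

(b) Choose $\epsilon\in(0,s_2-1)$ with $a(s_2-\epsilon)>1$. For a fraction $\theta$ of the time, use the choice that gives $\mathbf w$, with powers $P_1'=(s_2-1-\epsilon)/b$ and $P_2'=\epsilon$. For the remaining time, use the choice that gives $\mathbf w'$, with powers $(P_k-\theta P_k')/(1-\theta)$. These powers are positive for small $\theta>0$.

The total power at receiver 2 is $s_2$ in both phases, so $v_2=F$. In the second phase the last entry is $F$. In the first it is

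$$\tfrac12\log\big[(s_2-\epsilon)(1+a\epsilon)\big]=\tfrac12\log\big[s_2+\epsilon\big(a(s_2-\epsilon)-1\big)\big]>F.\qquad ∎$$

*3) Noisy sub-channels:* We use the genie of [3]–[5], [10] in the following form. Let $\mathcal N$ be a set of noisy sub-channels, and let $\eta=\max_{m\in\mathcal N}\eta_m$. On $\mathcal N$, split $Z_k=Z_k'+Z_k''$ into independent Gaussian parts of variances $\xi_k$ and $1-\xi_k$. Define, on $\mathcal N$ only,

$$\Gamma_1=\sqrt b\,X_1+Z_1',\quad\Gamma_2=\sqrt a\,X_2+Z_2',\quad S_1^\circ=S_1-Z_2',\quad S_2^\circ=S_2-Z_1'.$$

*Lemma 7:* We have

$$h(Y_1^{\mathcal N}|\Gamma_1)-h(Z_1'^{\mathcal N})\le n\sum_{\mathcal N}G_m+\bar h(S_2^\circ)-\bar h(\Gamma_1), \tag{5}$$

and its mirror image with $H_m$ in place of $G_m$. If $(U,X_k)$ is independent of the noises on $\mathcal N$, then

$$d(S_k^{\mathcal N}|U)\le d(S_k^\circ|U)\le\eta\,d(\Gamma_k|U). \tag{6}$$

*Proof:* For full-power i.i.d. Gaussian inputs, $\Gamma_1-\sqrt b\,Y_1=Z_1'-\sqrt b\,S_2$ is uncorrelated with both $X_1$ and $Y_1$ on each sub-channel. Thus $I(X_1;\Gamma_1,Y_1^{\mathcal N})=n\sum_{\mathcal N}G_m$, which is (5) with equality.

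For other inputs, $h(Y_1^{\mathcal N}|\Gamma_1)\le\sum_{\mathcal N}\bar h(Y_{1m}-\beta_m\Gamma_{1m})$. Taking $\beta_m$ to be the Gaussian regression coefficient bounds this by its Gaussian value. Finally, (6) follows from Lemma 1 and (1). ∎

### B. Separability

*1) General TPGIC:*

**Theorem 1:** Suppose that either

(i) some sub-channel is neither weak, quiet nor balanced, or

(ii) no sub-channel is weak and some sub-channel is not quiet.

Then the TPGIC is separable iff, for some $j\in\{0,1,2\}$, every sub-channel lies in $\mathfrak K_j$.

*Proof:* Sufficiency follows from Lemma 3. For necessity, assume that no $\mathfrak K_j$ contains all the sub-channels. By Lemma 5, it is enough to find a vector with four positive entries in the convex set

$$\mathcal X=\sum_m\big(\mathcal V_m-c_m(1,1,1,1)\big).$$

Give each sub-channel a *base vector*. This is $\mathbf w$ if it is strong, $\mathbf w'$ if $a<1\le b$, $\mathbf w''$ if $b<1\le a$, and the first vector of Lemma 6(a) if it is weak. Every entry of a base vector is at least $c_m$, so the corresponding point $\mathbf x^*\in\mathcal X$ is non-negative. For a non-weak sub-channel, entries 1 and 2 are $L_1$ and $L_2$. For a strong sub-channel, entry 3 is $B+C\ge A+C>E\ge c$.

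We use the following mixing rule. Let $\mathbf x,\mathbf y\in\mathcal X$, with $\mathbf x\ge0$ and with $y_j\ge0$ whenever $x_j=0$. For small $\epsilon>0$, the point $(1-\epsilon)\mathbf x+\epsilon\mathbf y$ is non-negative, and it is positive wherever $\mathbf x$ or $\mathbf y$ is positive.

*Step 1: A non-negative $\mathbf x\in\mathcal X$ with $x_1,x_2,x_3>0$ suffices.* In $\mathbf x^*$, replace the base vector of a sub-channel outside $\mathfrak K_0$ by $\mathbf w$. The resulting $\mathbf y$ has $y_0>0$. Mix it into $\mathbf x$.

*Step 2: A non-negative $\mathbf x\in\mathcal X$ with $x_3>0$ and $\max(x_1,x_2)>0$ suffices.* By symmetry, let $x_2>0$. In $\mathbf x^*$, replace the base vector of a sub-channel outside $\mathfrak K_1$ by $\mathbf w$ if $a\ge1$, and by $\mathbf w'$ if $a<1$. Entry 1 of the new vector is $L_1>c$, and entry 0 is $L_0$ or $L_1$. Thus the resulting $\mathbf y$ has $y_1>0$ and $y_0\ge0$. Mix it into $\mathbf x$ and apply Step 1.

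*Step 3: Case (i).* Consider the sub-channel provided by (i). It is not balanced, so $\max(x_1^*,x_2^*)>0$. If entry 3 of its base vector exceeds $c$, Step 2 applies.

Otherwise the sub-channel is mixed. By symmetry, let $a<1\le b$, so that $c=F<G+D$. Then $x_0^*,x_1^*>0$. Since the sub-channel is not quiet, $as_2>1$. Replacing its base vector by that of Lemma 6(b) gives $\mathbf y$ with $y_2\ge0$ and $y_3>0$. Mix it into $\mathbf x^*$ and apply Step 2.

*Step 4: Case (ii).* No sub-channel is weak, and neither $\mathfrak K_1$ nor $\mathfrak K_2$ contains them all. Hence $x_1^*,x_2^*>0$. If $x_3^*>0$, Step 1 applies.

Otherwise every sub-channel is mixed and has entry 3 equal to $c$. A sub-channel outside $\mathfrak K_1$ must then have base vector $\mathbf w'$ with $G+D>c$, so $x_0^*>0$. Lemma 6(b) or its mirror image applies to a sub-channel that is not quiet, and gives $\mathbf y$ with $y_3>0$. Mixing it into $\mathbf x^*$ completes the proof. ∎

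*Corollary 1:* A TPGIC that satisfies (i) and contains a weak sub-channel is inseparable. In particular, almost every TPGIC with both a strong and a weak sub-channel is inseparable.

*Proof:* Weak sub-channels lie in no $\mathfrak K_j$. Strong sub-channels are never quiet, and are balanced only on a null set. ∎

*Remark 2:* Strong TPGICs satisfy (ii). A mixed TPGIC with $a_m\le1\le b_m$ for all $m$ either satisfies (ii) or has all its sub-channels in $\mathfrak Q_2\subset\mathfrak K_2$. This recovers Theorems 1 and 2 of [8]. The sets there assign each tie to one side, whereas a sub-channel at which two bounds are tight should be counted in both classes.

*2) TPGIC with quiet sub-channels:* The next theorem gives separable channels outside the three classes.

**Theorem 2:** Partition the sub-channels into sets $\mathcal A,\mathcal B,\mathcal N$. Suppose that those in $\mathcal A$ lie in $\mathfrak Q_2$, those in $\mathcal B$ lie in $\mathfrak Q_1$, and those in $\mathcal N$ are noisy. Suppose also that one of the following holds.

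(a) $\mathcal B=\emptyset$, $\mathcal N\ne\emptyset$, and $(1+\eta)\,a_ms_{2m}\le1$ on $\mathcal A$, where $\eta=\max_{\mathcal N}\eta_m$.

(b) $2a_ms_{2m}\le1-1/b_m$ on $\mathcal A$, and $2b_ms_{1m}\le1-1/a_m$ on $\mathcal B$.

Then the TPGIC is separable, and

$$C_{\rm J}=\sum_{\mathcal A}F_m+\sum_{\mathcal B}E_m+\sum_{\mathcal N}(G_m+H_m). \tag{7}$$

*Proof:* Let $C^*$ be the right side of (7). Independent coding achieves $C^*$, by Lemma 4 on $\mathcal A\cup\mathcal B$ and by treating interference as noise on $\mathcal N$. It remains to show that

$$\Phi=I(X_1;Y_1)+I(X_2;Y_2)-nC^*\le0.$$

(a) Give $\Gamma_k$ to receiver $k$. Since $b_m\ge1$ on $\mathcal A$, the output $Y_1^{\mathcal A}$ can be simulated by scaling $S_1^{\mathcal A}$ and adding an independent vector. Therefore

$$I(X_1;Y_1^{\mathcal A}|\Gamma_1)\le I(X_1;S_1^{\mathcal A}|\Gamma_1)=h(S_1^{\mathcal A}|\Gamma_1)-h(Z_2^{\mathcal A}).$$

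Expanding in the order $\Gamma_1,Y_1^{\mathcal A},Y_1^{\mathcal N}$ gives

$$I(X_1;Y_1)\le h(\Gamma_1,S_1^{\mathcal A})-h(Z_1'^{\mathcal N})-h(Z_2^{\mathcal A})+h(Y_1^{\mathcal N}|\Gamma_1)-h(S_2^\circ|S_2^{\mathcal A}).$$

At the other receiver,

$$I(X_2;Y_2)\le h(\Gamma_2)-h(Z_2'^{\mathcal N})+h(Y_2^{\mathcal A}|\Gamma_2)+h(Y_2^{\mathcal N}|\Gamma_2)-h(S_1^\circ,S_1^{\mathcal A}).$$

Adding these and using (5) and its mirror image, we obtain

$$\Phi\le\big[d(S_1^\circ|S_1^{\mathcal A})-d(\Gamma_1|S_1^{\mathcal A})\big]+\big[d(S_2^\circ|S_2^{\mathcal A})-d(\Gamma_2)\big]-d(Y_2^{\mathcal A}|\Gamma_2). \tag{8}$$

By (6), the first bracket is non-positive and the second is at most

$$\eta\,d(\Gamma_2|S_2^{\mathcal A})-d(\Gamma_2)\le\eta\,I(\Gamma_2;S_2^{\mathcal A}).$$

Apply Lemma 2 with $U=\Gamma_2$, $t=\eta$ and

$$X=(X_{2m}/\sqrt{s_{2m}})_{m\in\mathcal A},\qquad W=(S_{1m}/\sqrt{s_{2m}})_{m\in\mathcal A}. \tag{9}$$

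Here $\delta=d(Y_2^{\mathcal A})$. Up to scaling, $S_2^{\mathcal A}$ is $X$ plus Gaussian noise with variances $1/(a_ms_{2m})\ge1+\eta$. Thus

$$\eta\,I(\Gamma_2;S_2^{\mathcal A})\le\eta\,I(\Gamma_2;Y_2^{\mathcal A})+d(Y_2^{\mathcal A})\le d(Y_2^{\mathcal A}|\Gamma_2),$$

and (8) gives $\Phi\le0$.

(b) On $\mathcal A$, split $Z_1=Z_1'+Z_1''$ into independent parts of variances $1/b$ and $1-1/b$. Set

$$T_1=\sigma\sqrt b\,(X_1+Z_1'),\qquad V_2=\sqrt a\,X_2+Z_1''.$$

The pair $(T_1,V_2)$ determines $Y_1^{\mathcal A}$. Given the inputs, $T_1$ has the same law as $S_1^{\mathcal A}$. Define $T_2$ and $V_1$ on $\mathcal B$ by the mirror construction.

Since $V_2$ is independent of $(X_1,T_1,\Gamma_1)$,

$$\begin{aligned}I(X_1;Y_1)\le{}&I(X_1;T_1,\Gamma_1)+I(X_1;Y_1^{\mathcal B},Y_1^{\mathcal N}|T_1,\Gamma_1,V_2)\\ \le{}&h(S_1^{\mathcal A},\Gamma_1)-h(Z_2^{\mathcal A})-h(Z_1'^{\mathcal N})+h(Y_1^{\mathcal B}|T_1,\Gamma_1)\\&+h(Y_1^{\mathcal N}|\Gamma_1)-h(S_2^{\mathcal B},S_2^\circ)+I(S_2^{\mathcal B},S_2^\circ;V_2).\end{aligned}$$

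As an observation of $X_2$, the pair $(S_2^{\mathcal B},S_2^\circ)$ is a degraded version of $(T_2,\Gamma_2)$. The noises in both pairs are independent of the noise in $V_2$. Hence the last term is at most $I(T_2,\Gamma_2;V_2)$. Adding the mirror inequality and using (5),

$$\begin{aligned}\Phi\le{}&\big[d(S_1^\circ|S_1^{\mathcal A})-d(\Gamma_1|S_1^{\mathcal A})\big]+\big[d(S_2^\circ|S_2^{\mathcal B})-d(\Gamma_2|S_2^{\mathcal B})\big]\\&+\big[I(T_2,\Gamma_2;V_2)-d(Y_2^{\mathcal A}|T_2,\Gamma_2)\big]\\&+\big[I(T_1,\Gamma_1;V_1)-d(Y_1^{\mathcal B}|T_1,\Gamma_1)\big].\end{aligned}$$

The first two brackets are non-positive by (6). For the third, apply Lemma 2 with (9), $U=(T_2,\Gamma_2)$ and $t=1$. This is allowed because, up to scaling, $V_2$ is $X$ plus Gaussian noise with variances $(1-1/b_m)/(a_ms_{2m})\ge2$. We get

$$I(U;V_2)\le I(U;Y_2^{\mathcal A})+d(Y_2^{\mathcal A})=d(Y_2^{\mathcal A}|U).$$

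The fourth bracket is the mirror image of the third. ∎

*Remark 3:* The two sub-channels $(a,b,P_1,P_2)=(1/25,2,1,3)$ and $(2,1/25,3,1)$ satisfy (b), so $C_{\rm J}=\log6$. The first lies only in $\mathfrak K_2$ and the second only in $\mathfrak K_1$. All the required inequalities are strict, so separability persists in a neighborhood. Arbitrary noisy sub-channels may be added.

The threshold in the definition of quiet sub-channels is exact in the following sense.

*Corollary 2:* Fix a sub-channel with $a<1\le b<(1+P_2)/(1+aP_2)$. If $as_2>1$, it is inseparable from every weak sub-channel. If $as_2<1$, it forms a separable TPGIC with every weak sub-channel of given powers whose cross gains are small enough.

*Proof:* The first claim follows from Corollary 1. For fixed powers, a sub-channel with small enough cross gains is noisy, and (1) tends to zero with these gains. The second claim thus follows from Theorem 2(a). ∎

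*3) TPGIC with balanced sub-channels:* Although balanced sub-channels form a null set, they include every symmetric sub-channel with $1\le a\le1+P_1$.

**Theorem 3:** (a) Let a TPGIC consist of a set $\mathcal A$ of balanced strong sub-channels with $a_m,b_m\ge\alpha>1$, and a non-empty set $\mathcal N$ of noisy sub-channels. It is separable if

$$\eta=\max_{\mathcal N}\eta_m\le\frac12\Big(\frac{\alpha-1}{\alpha+1}\Big)^2. \tag{10}$$

(b) A TPGIC is inseparable if it contains a strong sub-channel and a symmetric noisy sub-channel whose cross gain $a$ and power $P$ satisfy $aP>(1-a)/(1+a)$.

*Proof:* (a) Put $\kappa=(\alpha+1)^2/(\alpha-1)^2$. On $\mathcal A$ we have $c_m=E_m=F_m$. Independent coding achieves $C^*=\sum_{\mathcal A}E_m+\sum_{\mathcal N}(G_m+H_m)$. Define $\Phi$ as before with this $C^*$.

On $\mathcal A$, split $Z_k=Z_k'+Z_k''$ into independent parts, where $Z_1'$ has variance $2/(1+b)$ and $Z_2'$ has variance $2/(1+a)$. In this proof, let

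$$T_k=X_k+Z_k',\qquad V_1=S_1-Z_2',\qquad V_2=S_2-Z_1'$$

on $\mathcal A$, and write $V=(V_1,V_2)$.

We first bound the deficits of the interference on $\mathcal N$. Expanding $I(X_1;Y_1^{\mathcal N}|V)\le I(X_1;\Gamma_1,Y_1^{\mathcal N}|V)$ and using (5) gives

$$d(Y_1^{\mathcal N}|V)\ge d(S_2^{\mathcal N}|V_2)+d(\Gamma_1|V_1)-d(S_2^\circ|V_2).$$

By (6), $d(\Gamma_k|V_k)-d(S_k^\circ|V_k)\ge(1/\eta-1)\,d(S_k^{\mathcal N}|V_k)$. Adding the mirror inequality therefore yields

$$\sum_kd(S_k^{\mathcal N}|V_k)\le\eta\sum_kd(Y_k^{\mathcal N}|V). \tag{11}$$

Next, $S_2^{\mathcal A}=V_2+Z_1'^{\mathcal A}$ and $Y_2^{\mathcal A}=T_2+V_1$. Hence

$$I(X_1;Y_1)\le n\sum_{\mathcal A}E_m+n\sum_{\mathcal N}G_m-I(X_2;S_2^{\mathcal A})+d(S_2^{\mathcal N}|V_2),$$

$$I(X_2;Y_2)\le I(X_2;T_2)+n\sum_{\mathcal N}H_m-d(Y_2^{\mathcal N}|T_2,V_1)+d(S_1^{\mathcal N}|V_1).$$

With $\Delta=I(X_2;S_2^{\mathcal A})-I(X_2;T_2)$, these give

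$$\Phi\le\sum_kd(S_k^{\mathcal N}|V_k)-\Delta-d(Y_2^{\mathcal N}|T_2,V_1). \tag{12}$$

The observations $T_2$, $S_2^{\mathcal A}$ and $V_2$ of $X_2$ have squared gain-to-noise ratios

$$\gamma^T_m=\frac{1+a_m}2\ \le\ \gamma^S_m=a_m\ \le\ \gamma^V_m=\frac{a_m(b_m+1)}{b_m-1},$$

and

$$\frac{\gamma_m^V-\gamma_m^T}{\gamma_m^S-\gamma_m^T}=1+\frac{4a_m}{(a_m-1)(b_m-1)}\le\kappa.$$

Let $f(r)$ be the conditional mutual information, given $T_2$, between $X_2$ and a further Gaussian observation with ratios $r(\gamma_m^S-\gamma_m^T)$. The function $f$ is non-decreasing and concave, since its derivative is half a minimum mean-square error [18]. The ratios of observations with independent noises add, so $f(0)=0$, $f(1)=\Delta$, and

$$I(X_2;V_2)-I(X_2;T_2)\le f(\kappa)\le\kappa\Delta.$$

Let $\tilde T_2$ be a degraded version of $V_2$ with the same law as $T_2$ given $X_2$. Then

$$d(Y_2^{\mathcal N}|V)-d(Y_2^{\mathcal N}|T_2,V_1)=I(V_2;Y_2^{\mathcal N}|\tilde T_2,V_1)\le I(V_2;X_2|\tilde T_2)\le\kappa\Delta.$$

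Since $\kappa\ge1$, (12) implies $\Phi\le\sum_kd(S_k^{\mathcal N}|V_k)-d(Y_2^{\mathcal N}|V)/\kappa$. The mirror inequality bounds the same $\Phi$, because $E_m=F_m$ on $\mathcal A$. Averaging the two and using (11) and (10),

$$\Phi\le\Big(\eta-\frac1{2\kappa}\Big)\sum_kd(Y_k^{\mathcal N}|V)\le0.$$

(b) On the noisy sub-channel, write $u=1+aP$ and $s=u+P$, so that $c=\log(s/u)$ by [3]–[5]. Let $X_k$ be the sum of a Gaussian $U_k$ of power $\epsilon$ and an independent Gaussian of power $P-\epsilon$. Then

$$v_0=\log\frac{s-a\epsilon}{u-a\epsilon},\qquad v_1=v_2=\frac12\log\frac{s\,\big(s-(1+a)\epsilon\big)}{(u-a\epsilon)^2}.$$

All four entries are continuous in $\epsilon$ and equal $c$ at $\epsilon=0$. The entry $v_0$ is strictly increasing. The derivative of $v_1$ at zero is $a/u-(1+a)/(2s)$, which is positive exactly when $aP>(1-a)/(1+a)$.

Use base vectors on all other sub-channels. Entry 3 of the strong sub-channel strictly exceeds its sum capacity. For small $\epsilon>0$, all four totals therefore exceed $\sum_mc_m$, and Lemma 5 applies. ∎

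*Corollary 3:* Consider two symmetric sub-channels. Let the first be balanced and strong, with cross gain $\alpha$. Let the second have cross gain $a$ and a fixed interference-to-noise ratio $\rho=aP$. If $\rho\ge1$, the TPGIC is inseparable for all small enough $a$. If $\rho<1$, it is separable for all small enough $a$ and large enough $\alpha$.

*Proof:* As $a\to0$, we have $\xi_1=\xi_2=\sqrt a(1+\rho)\to0$. The second sub-channel is thus eventually noisy, and $\eta\to\rho/(1+\rho)$. This limit is below $1/2$ iff $\rho<1$. Apply the two parts of Theorem 3. ∎

## IV. CONCLUSION

A single sub-channel that is neither weak, quiet nor balanced reduces the separability of a TPGIC to an explicit test: one of three bounds must be tight on every sub-channel. The test needs no knowledge of the capacities of the weak sub-channels. Quiet and balanced sub-channels admit further separable combinations, and we found their sum capacity under explicit conditions.

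A full characterization remains open when every sub-channel is weak, quiet or balanced and (ii) fails. This case includes all-weak TPGICs beyond the noisy regime. For the quiet case, it would be useful to know whether $I(U;X+N)\le I(U;Y)+\delta$ holds in Lemma 2 with unit noise variances. That would remove the factor $1+\eta$ from Theorem 2(a) and the factor 2 from Theorem 2(b).
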